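# Dimension Thresholds for Copula-Based Calibration of Multiple Tests with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate of the copula of $m$ test statistics can be used to choose their common local significance level. Neumann et al. (2016) showed that, for fixed $m$, the Bernstein copula of $n$ independent observations does this consistently. We determine how fast $m$ may grow when the margins are continuous and unknown. Consider all copulae under which the number of false rejections has, at every local level, a variance of at most $b\ge2$ times its mean. Allow a vanishing relative error in the local level and a vanishing absolute error in the family-wise error rate (FWER). Then uniformly consistent calibration is possible if and only if $m=o(n\log(e+n/b))$. Bernstein copulae of suitable non-random degrees achieve it at all FWER levels if and only if $m=o(n)$. Thus they attain the optimal threshold over all copulae, but miss it by a factor $\log n$ for bounded $b$. The lower bounds come from independent blocks with rare common shocks. The upper bound is attained by a randomized rank procedure which, for large $n$, controls the realized FWER with high probability under every copula and in every dimension.

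**Keywords:** Bernstein copula, effective number of tests, family-wise error rate, Good–Toulmin extrapolation, minimax lower bound, simultaneous test procedure

## 1 Introduction

The local significance level which exhausts the family-wise error rate (FWER) of a simultaneous test procedure is determined by the diagonal of the copula of the test statistics [4]. Calibrations based on an estimate of this copula have been developed for parametric families [18], for Archimedean copulae [12], and for vines [19]. Neumann, Bodnar, Pfeifer and Dickhaus [11] removed the model assumptions by using the Bernstein copulae of [15]. They proved that the realized FWER converges to its target $\alpha$ when the number $m$ of tests is fixed and the sample size $n$ grows, and they pointed to high-dimensional data as an important field of application.

In high dimensions the local level can be as small as $\alpha/m$. If $m$ exceeds $n$, most coordinates then have no observation beyond the relevant marginal quantile, and the existing theory does not apply. The linearization of the empirical copula in [2] permits $\log m=o(n^{1/3})$, but concerns margins of fixed dimension. When applied to all coordinates jointly, the bound for tail dependence functions in [1] requires $m=o(\sqrt k)$, where $k\le n$ is the effective sample size. The Westfall–Young method approaches the oracle threshold under block dependence [10], but there permutations supply the null distribution, including its margins. The limits on the number of tests in [5] concern the accuracy of marginal $p$-values.

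We show that the consistency result of [11] extends exactly as far as $m=o(n)$, and that the best calibration works exactly as far as
$$m=o\big(n\log(e+n/b)\big).$$
Here $b\ge2$ bounds the variance-to-mean ratio of the number of false rejections, the margins are unknown, and consistency is uniform in the sense of Definition 3.2. In particular, for $b\le n^{1-\gamma}$ with fixed $\gamma>0$, the ratio $m/n$ may tend to infinity although no smoothness or tail model is assumed. We are not aware of an earlier matching pair of bounds for this problem.

Our tools have precedents elsewhere. Logarithmic gains of this kind are familiar from the estimation of functionals of discrete distributions [20, 21]. After a reduction, our general lower bound is the moment matching argument of [9] and [21], applied to a functional of the type studied in [7]. The upper bound is the main contribution. The exceedance events of different tests overlap in an unknown way, so the FWER is not a sum over the cells of a partition. We combine smoothed Good–Toulmin extrapolation [6, 13] with two ideas from Boolean complexity: the extension of polynomials from inputs of small Hamming weight [17], and the monomial-by-monomial treatment of conjunctions with shared inputs [3, 17].

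Section 2 studies the diagonal of the Bernstein estimator, and Section 3 states the main result. The lower bounds are proved in Section 4 and the optimal calibration is constructed in Section 5. A discussion follows in Section 6. Section 7 contains the auxiliary lemmas and the longest proof.

## 2 Diagonal behavior of empirical Bernstein copulae

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. in $\mathbb R^m$, with copula $C$ and unknown continuous marginal cdfs $F_1,\dots,F_m$. Put $V_{i,j}=1-F_j(X_{i,j})$ and let $\mu$ be the law of $\mathbf V_i$. The $V_{i,j}$ are not observable, but the rank $r_{i,j}$ of $V_{i,j}$ among $V_{1,j},\dots,V_{n,j}$ is. The function of interest is
$$\Psi(t):=1-C(1-t,\dots,1-t)=\mathbb P\big(\min_jV_{1,j}\le t\big).$$
It is non-decreasing and $m$-Lipschitz. We write $\Psi_k$ for the empirical cdf of $\min_jV_{i,j}$, $1\le i\le k$.

As in [11], the empirical copula and the Bernstein estimator with degrees $\mathbf K=(K_1,\dots,K_m)$ are
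$$\hat C_n(\mathbf u)=\frac1n\sum_{i=1}^n\prod_{j=1}^m\mathbb 1\{n+1-r_{i,j}\le\lceil nu_j\rceil\},$$
$$\hat B_{n,\mathbf K}(\mathbf u)=\sum_{\mathbf k=\mathbf 0}^{\mathbf K}\hat C_n(\mathbf k/\mathbf K)\prod_{j=1}^m\binom{K_j}{k_j}u_j^{k_j}(1-u_j)^{K_j-k_j}.$$
Let $B_j\sim\mathrm{Bin}(K_j,t)$ be independent of each other and of the data, and let a star indicate conditioning on the data. Then
$$\hat\Psi(t):=1-\hat B_{n,\mathbf K}(1-t,\dots,1-t)=\frac1n\sum_{i=1}^n\mathbb P^*\big(\exists j:\ r_{i,j}\le\lfloor nB_j/K_j\rfloor\big).\tag{1}$$
This function is continuous and non-decreasing. The choice $K_j\equiv n$ gives the empirical beta copula [16]. For $t>1$ we set $\Psi(t)=\Psi_k(t)=\hat\Psi(t)=1$.

**Theorem 2.1 (Stability and approximation).**

*a) For any degrees, if two samples differ in at most $q$ of the $m$ coordinates, their values of $\hat\Psi(t)$ differ by at most $qt$.*

*b) Let $K_j\equiv n$, $0<\delta\le1$ and $t'=(1+\delta)t$. Then $\mathbb E(\hat\Psi(t)-\Psi_n(t'))_+$ and $\mathbb E(\Psi_n(t)-\hat\Psi(t'))_+$ are both at most*
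$$\frac{3m}{\delta n}\exp(-\delta^2nt/6).$$

*Proof.* a) Omitting coordinate $j$ from the union in (1) lowers the value by at most $n^{-1}\mathbb E\lfloor nB_j/K_j\rfloor\le t$. After omitting all $q$ coordinates, the two values agree.

b) We may assume $t'\le1$. Let $Z_j=\#\{i:V_{i,j}\le t'\}\sim\mathrm{Bin}(n,t')$. Exactly $(B_j-Z_j)_+$ rows satisfy both $r_{i,j}\le B_j$ and $V_{i,j}>t'$. Hence
$$\hat\Psi(t)-\Psi_n(t')\le n^{-1}\sum_j\mathbb E^*(B_j-Z_j)_+.$$
With $e^s=\sqrt{1+\delta}$,
$$\mathbb E(B_j-Z_j)_+\le s^{-1}\mathbb Ee^{s(B_j-Z_j)}\le s^{-1}\exp\{-nt(\sqrt{1+\delta}-1)^2\}.$$
Now use $s\ge\delta/3$ and $(\sqrt{1+\delta}-1)^2\ge\delta^2/6$. The second bound follows by exchanging the roles of the two binomial variables. □

## 3 Calibration of multiple test procedures in growing dimension

Assumption 3.2(c) of [11] states that the test statistics have copula $h\circ C$ under a least favorable global null hypothesis. Evaluation at $(u,1,\dots,1)$ gives $h(u)=u$. Thus $\Psi(t)$ is the FWER under that hypothesis when every test has local level $t$.

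A *calibration* is a possibly randomized statistic $\hat t\in[0,1]$ of $\mathbf X_1,\dots,\mathbf X_n$. Following [11], we call $\Psi(\hat t)$ its *realized FWER*. This is the conditional error probability when $\hat t$ is applied to test statistics independent of the calibration sample. The *Bernstein calibration* of [11] is
$$\hat t=\max\{t\in[0,1]:\hat\Psi(t)\le\alpha\}.$$

**Definition 3.1.** Let $S(t)=\#\{j:V_{1,j}\le t\}$. For $b\ge1$, let $\mathcal P_m(b)$ be the set of distributions on $\mathbb R^m$ with continuous margins such that
$$\operatorname{Var}S(t)\le b\,mt\qquad\text{for all }t\in[0,1].$$
We write $L=\log(e+n/b)$.

The condition holds if each coordinate is independent of all but at most $b-1$ others. For $b\ge m$ it holds for every copula.

**Definition 3.2.** A value $\hat t$ is *$\varepsilon$-accurate at level $\alpha$* if
$$\Psi((1-\varepsilon)\hat t)\le\alpha+\varepsilon\quad\text{and}\quad\Psi((1+\varepsilon)\hat t)\ge\alpha-\varepsilon.$$
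Given $m=m(n)$ and $b=b(n)$, a sequence of calibrations is *consistent at level $\alpha$* if, for every $\varepsilon\in(0,1)$, it is $\varepsilon$-accurate with probability tending to one, uniformly over $\mathcal P_m(b)$.

The factors $1\pm\varepsilon$ tolerate a small relative error in the local level. By the Lipschitz property, an $\varepsilon$-accurate value satisfies, for every $t$,
$$\Psi(t)<\alpha-\varepsilon(1+mt)\ \Rightarrow\ \hat t>t,\qquad \Psi(t)>\alpha+\varepsilon(1+mt)\ \Rightarrow\ \hat t<t.\tag{2}$$

**Theorem 3.3 (Dimension thresholds).** *Let $m=m(n)$ and $b=b(n)\ge2$.*

*a) For each $\alpha\in(0,1)$, calibrations which are consistent at level $\alpha$ exist if and only if $m=o(n\log(e+n/b))$.*

*b) Non-random degrees $\mathbf K(n)$ for which the Bernstein calibration is consistent at all levels $\alpha\in(0,1)$ exist if and only if $m=o(n)$.*

*c) If $b$ is bounded, consistency is equivalent to $\Psi(\hat t)\to\alpha$ in probability, uniformly over $\mathcal P_m(b)$. Hence this convergence of the realized FWER can be achieved if and only if $m=o(n\log n)$.*

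*Proof.* a) Necessity follows from Theorem 4.2 along a subsequence. Sufficiency follows from Theorem 5.3 with $\varepsilon=\varepsilon(n)\to0$ slowly enough.

b) Necessity is Theorem 4.3. For sufficiency, take $K_j\equiv n$, let $\varepsilon<\min(\alpha,1-\alpha)$, and choose $t_\pm$ with $\Psi(t_\pm)=\alpha\pm\varepsilon$. By Theorem 2.1(b) and Chebyshev's inequality,
$$\hat\Psi(t_-/(1+\varepsilon))\le\alpha<\hat\Psi((1+\varepsilon)t_+)$$
with probability tending to one, uniformly over all copulae. On this event $t_-/(1+\varepsilon)\le\hat t\le(1+\varepsilon)t_+$, so $\hat t$ is $\varepsilon$-accurate.

c) If $|\Psi(\hat t)-\alpha|\le\varepsilon$, then $\hat t$ is $\varepsilon$-accurate. Conversely, the Cauchy–Schwarz inequality gives
$$\Psi(t)\ge\frac{(\mathbb ES(t))^2}{\mathbb ES(t)^2}\ge\frac{mt}{b+mt}.$$
For $\varepsilon\le(1-\alpha)/2$, accuracy therefore bounds $m\hat t$ in terms of $b$ and $\alpha$. Finally, (2) yields $|\Psi(\hat t)-\alpha|\le\varepsilon(1+m\hat t)$. □

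**Remark 3.4.** With known margins, $\Psi_n$ is observable, and the Dvoretzky–Kiefer–Wolfowitz inequality yields consistency for arbitrary $m$. The threshold in a) is entirely due to the unknown margins.

## 4 Lower bounds

**Example 4.1 (Rare common shocks).** Let $m\ge4$ and $b\ge2$, and put
$$d=\min(\lfloor b\rfloor,\lfloor m/2\rfloor),\qquad g=\lfloor m/(2d)\rfloor,\qquad\beta=g(d-1)/m\in[1/8,1/2].$$
Form $g$ independent blocks of $d$ coordinates, with parameters $\theta_1,\dots,\theta_g\ge0$. With probability $1-e^{-\theta_l}$, block $l$ receives a shock, and all its coordinates equal one uniform variable on $(1,2)$. Otherwise they are independent and uniform on $(0,1)$. The remaining coordinates are independent and uniform on $(0,1)$.

This distribution belongs to $\mathcal P_m(b)$. At local level $t=1-e^{-u}$, block $l$ produces no rejection with probability $\exp\{-du+(d-1)\min(u,\theta_l)\}$. Consequently,
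$$-\log(1-\Psi(t))=mu(1-\beta\xi),\qquad \xi:=\frac1g\sum_{l=1}^g\min(1,\theta_l/u).\tag{3}$$

The data of block $l$ can be generated from a count $Z_l\sim\mathrm{Poi}(n\theta_l)$ without knowing $\theta_l$: throw $Z_l$ points uniformly into the $n$ rows, and shock the occupied rows. To bound total variation distances between samples, or to couple samples, it thus suffices to consider these counts.

**Theorem 4.2 (All calibrations).** *For $\alpha\in(0,1)$ and $c\in(0,1]$ there is $\varepsilon>0$ with the following property. If $b\ge2$ and $m\ge\max(4,cnL)$, then every calibration fails to be $\varepsilon$-accurate at level $\alpha$ with probability at least $1/3$ under some distribution from Example 4.1.*

*Proof.* Let $a=-\log(1-\alpha)$, define $u$ by $mu(1-\beta/2)=a$, and put $t=1-e^{-u}$. Then $a\le mu\le2a$ and $nu\le2a/c$. We construct $\eta=\eta(\alpha,c)>0$ and two priors for $(\theta_l)$ such that:

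- $\xi\ge1/2+\eta$ with probability at least $0.9$ under the first;
- $\xi\le1/2-\eta$ with probability at least $0.9$ under the second;
- the two laws of the data have total variation distance at most $0.1$.

Suppose first that $g\ge g_0$, where $g_0=g_0(\alpha,c)\ge2$ is large. Put
$$D=\lceil\log(10g)\rceil,\qquad\Delta=D/(2e^2n).$$
Then $\Delta\ge2u$ if $g_0$ is large enough. Since $g\ge2$, we have $d=\lfloor b\rfloor$ and $g\le m/b$. Hence
$$D\le4+\log\frac mn+\log\frac nb\le\frac{6m}{cn},\qquad \frac{\Delta}{D^2u}\ge\rho:=\frac c{24e^2a}.$$
Apply Lemma 7.1 with $y=\min(1,\rho^2/8)$, and draw the $\theta_l$ independently from $\pi_+$ or from $\pi_-$. The total variation distance is at most $ge^{-D}\le0.1$. By Chebyshev's inequality, the requirements on $\xi$ hold with $\eta=y/32$ once $g_0\ge2560/y^2$.

If $g<g_0$, take all $\theta_l=(1/2+\eta)u$ or all $\theta_l=(1/2-\eta)u$. The distance is at most $2\eta gnu\le4\eta g_0a/c$, which is at most $0.1$ after decreasing $\eta$.

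By (3), the two events for $\xi$ imply that $-\log(1-\Psi(t))$ is at most $a-a\eta/8$ and at least $a+a\eta/8$, respectively. Since $mt\le2a$, (2) shows for small $\varepsilon=\varepsilon(\alpha,c)$ that accuracy forces $\hat t>t$ in the first case and $\hat t<t$ in the second. If accuracy always had probability at least $2/3$, the event $\{\hat t>t\}$ would have probability at least $0.6$ under the first prior and at most $0.4$ under the second. This contradicts the total variation bound. □

For Bernstein copulae, matching a single moment is enough.

**Theorem 4.3 (Bernstein calibrations).** *Let $\limsup m/n>0$, and let $\mathbf K(n)$ be any non-random degrees. Then every non-empty open subinterval of $(0,1)$ contains a level at which the Bernstein calibration is not consistent over $\mathcal P_m(2)$.*

*Proof.* Pass to a subsequence with $m\ge cn$, and suppose that consistency holds at all levels near $\alpha$. Use Example 4.1 with $b=2$. With $a$ as above, define $u$ by $mu(1-\beta)=a$, and put $t=1-e^{-u}$. Again $a\le mu\le2a$.

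Fix a small $y>0$. In the first model all $\theta_l$ equal $u$, so $\Psi(t)=\alpha$. In the second, $\theta_l=(1\pm y)u$ with independent fair signs, so $\xi\to1-y/2$ in probability. By (3), the second model has $\Psi(t)\ge\alpha+3c_1y$ with probability tending to one, where $c_1>0$ depends only on $\alpha$.

Denote the estimators (1) in the two models by $\hat\Psi^{(1)}$ and $\hat\Psi^{(2)}$. Apply (2) at the levels $\alpha+c_1y$ and $\alpha+2c_1y$, respectively. With probability tending to one,
$$\hat\Psi^{(1)}(t)\le\alpha+c_1y,\qquad\hat\Psi^{(2)}(t)>\alpha+2c_1y.\tag{4}$$

The second derivative of the Poisson probability vector with respect to its mean has $\ell_1$-norm at most $4$. Hence the laws of $Z_l$ in the two models have total variation distance at most $(nuy)^2$. Couple the blocks accordingly. Theorem 2.1(a) gives
$$\mathbb E|\hat\Psi^{(2)}(t)-\hat\Psi^{(1)}(t)|\le2gt(nuy)^2\le4a^3y^2/c^2.$$
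For small $y$ this contradicts (4). □

## 5 Calibration beyond the range of the data

The unknown value $V_{i,j}$ is the $\mu$-measure of
$$A_{i,j}=\{\mathbf v\in[0,1]^m:v_j\le V_{i,j}\},$$
and the ranks show which observations lie in this set. To estimate $\Psi(t)$, we therefore need to detect whether one of several overlapping sets has measure at most $t$. The next lemma does so in expectation. It is proved in Section 7, and $\kappa$ plays the role of $m/n$.

**Lemma 5.1.** *For $\alpha,\delta\in(0,1)$ there are $\kappa_0\ge e$ and $\Gamma\ge1$ such that the following holds for all $\kappa\ge\kappa_0$ and $\tau\in[\alpha/\kappa,\log^2\kappa]$. There is a function $\chi\ge0$ with $\kappa\int_0^\infty\chi\le\delta$, and for each family $(A_j)_{j\in\mathcal J}$ of at most $\kappa^{5/4}$ Borel sets there is a statistic $T$ of finite point configurations $N_0,N_1,\dots$, with these properties.*

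*a) $|T|\le e^{\Gamma\kappa}$. Moreover, $T$ depends only on the points in $\bigcup_jA_j$, and only through their memberships in the $A_j$.*

*b) Let $\nu$ be any finite measure, and let the $N_l$ be independent Poisson processes with intensities $2^{-l-3}\nu$. With $\lambda_j=\nu(A_j)$,*
$$\mathbb 1\{\min_j\lambda_j\le\tau\}-\delta\ \le\ \mathbb ET\ \le\ \mathbb 1\{\min_j\lambda_j\le(1+\delta)\tau\}+\delta+\sum_j\chi(\lambda_j).$$

Averaging $T$ over many observations reduces its variance, unless one sample point affects many of the summands. We delete such points. This can only make the sets look smaller, which preserves validity.

Fix $0<\varepsilon<\alpha<1$ and put
$$\delta=\varepsilon^2/64,\qquad\kappa=\max(m/n,\kappa_0),\qquad\omega=n\kappa^{-1/8},\qquad n'=\lfloor n/2\rfloor.$$
Consider the grid of all points $(1+\delta)^k\alpha/m\le1$, $k=0,1,\dots$. Call a grid point $t$ *small* if $nt\le\log^2\kappa$, and *large* otherwise. After increasing $\kappa_0=\kappa_0(\alpha,\varepsilon)$, there are at most $\kappa$ small points, and
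$$\kappa^{-1/8}\log^2\kappa\le\delta^2,\qquad\kappa^{9/4}e^{-\kappa}\le\delta^3,\qquad\frac{3\kappa}\delta\sum_{k\ge0}e^{-\delta^2(1+\delta)^k(\log^2\kappa)/6}\le\delta^2.\tag{5}$$

**Algorithm 5.2.**

(a) Reserve the first $n'$ observations. From the others, form disjoint groups $N_*,N_0,N_1,\dots$ whose sizes are independent Poisson variables, with mean $\omega$ for $N_*$ and mean $2^{-l-3}n$ for $N_l$. If the observations do not suffice, return $\alpha/m$.

(b) For $i\le n'$, let $\mathcal J_i=\{j:N_*(A_{i,j})=0\}$. Define the influence of a point $\mathbf v$ by
$$\iota(\mathbf v)=\frac1{n'}\#\Big\{i\le n':\mathbf v\in\bigcup_{j\in\mathcal J_i}A_{i,j}\Big\}.$$
Delete from $N_0,N_1,\dots$ all points with influence greater than $e^{-3\Gamma\kappa}$.

(c) For small $t$, let $T_i$ be the statistic of Lemma 5.1 for $(A_{i,j})_{j\in\mathcal J_i}$ and $\tau=nt$. If $|\mathcal J_i|>\kappa^{5/4}$, set $T_i=1$ instead. Put $\tilde\Psi(t)=\sum_{i\le n'}T_i/n'$.

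(d) For large $t$, put $\tilde\Psi(t)=\hat\Psi((1+\delta)t)$ with $K_j\equiv n$.

(e) Return the largest grid point $\hat t$ with $\tilde\Psi(\hat t)\le\alpha-\varepsilon/2$, or $\alpha/m$ if there is none.

The algorithm uses only ranks, and it does not use $b$.

**Theorem 5.3.** *There are $c>0$ and $n_0$, depending only on $\alpha$ and $\varepsilon$, such that Algorithm 5.2 has the following properties for all $n\ge n_0$ and all $m$.*

*a) Validity: under every distribution with continuous margins,*
$$\mathbb P\big(\Psi(\hat t)\le\alpha\big)\ge1-\varepsilon.$$

*b) Level exhaustion: if $b\ge1$ and $m\le cn\log(e+n/b)$, then under every distribution in $\mathcal P_m(b)$,*
$$\mathbb P\big(\Psi((1+\varepsilon)\hat t)\ge\alpha-\varepsilon\big)\ge1-\varepsilon.$$

*Proof.* Extend the sample to an infinite sequence. The groups in step (a) then become independent Poisson processes, independent of the reserved observations. Their total size has mean at most $n/3$, so the extension is needed with probability at most $12/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we can choose $n_0$ so that, with probability at least $1-\delta$, the extension is not needed and
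$$\|\Psi_n-\Psi\|_\infty\le\delta,\qquad\|\Psi_{n'}-\Psi\|_\infty\le\delta.\tag{6}$$

Let $\mathcal F$ be generated by $N_*$ and the reserved observations. Given $\mathcal F$, the processes left after deletion satisfy the assumptions of Lemma 5.1(b) with
$$d\nu=n\,\mathbb 1\{\iota\le e^{-3\Gamma\kappa}\}\,d\mu.$$
The Poincaré inequality [8, Theorem 18.7] states that a square-integrable function $f$ of a Poisson process $N$ with intensity $\Lambda$ satisfies
$$\operatorname{Var}f(N)\le\int\mathbb E\big(f(N+\delta_x)-f(N)\big)^2\Lambda(dx).$$
For small $t$, adding a point $\mathbf v$ to one of the $N_l$ changes $\tilde\Psi(t)$ by at most $2e^{\Gamma\kappa}\iota(\mathbf v)$. Since $\sum_l2^{-l-3}=1/4$,
$$\operatorname{Var}(\tilde\Psi(t)\mid\mathcal F)\le e^{2\Gamma\kappa}\int\iota^2\,d\nu.\tag{7}$$
If the deletion is skipped, (7) holds with $\nu=n\mu$.

a) By Lemma 7.4, the right-hand side of (7) has expectation at most $e^{-\Gamma\kappa}\kappa^{5/4}$. By (5) and Chebyshev's inequality, with probability at least $1-\delta$, $\tilde\Psi(t)$ is within $\delta$ of its conditional mean for all small $t$.

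Call $i\le n'$ *lost* if $n\min_jV_{i,j}\le\log^2\kappa$ and the first minimizing index is not in $\mathcal J_i$. This has probability at most $\kappa^{-1/8}\log^2\kappa\le\delta^2$. Thus, with probability at least $1-\delta$, at most a fraction $\delta$ is lost. Since $\nu(A_{i,j})\le nV_{i,j}$, Lemma 5.1 then gives
$$\mathbb E(\tilde\Psi(t)\mid\mathcal F)\ge\Psi_{n'}(t)-2\delta\qquad\text{for all small }t.$$
By Theorem 2.1(b) and (5), $\tilde\Psi(t)\ge\Psi_n(t)-\delta$ for all large $t$, with probability at least $1-\delta$.

Together with (6), we obtain $\tilde\Psi\ge\Psi-4\delta$ on the whole grid with probability at least $1-4\delta$. The assertion follows because $4\delta\le\varepsilon/2$ and $\Psi(\alpha/m)\le\alpha$.

b) Choose $t_*$ with $\Psi(t_*)=\alpha-\varepsilon$. If $t_*\le(1+\delta)^2\alpha/m$, the assertion follows from $\hat t\ge\alpha/m$. Otherwise let $t$ be the largest grid point with $(1+\delta)^2t\le t_*$. Then $(1+\varepsilon)t\ge(1+\delta)^3t>t_*$. It therefore suffices to show that $\tilde\Psi(t)\le\alpha-\varepsilon/2$ with probability at least $1-\varepsilon$.

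If $t$ is large, Theorem 2.1(b), (5) and (6) give $\tilde\Psi(t)\le\Psi(t_*)+2\delta$ with probability at least $1-2\delta$.

If $t$ is small, then $m/n\ge\alpha/\log^2\kappa$. Hence $\kappa\le c_0m/n\le c_0cL$, where $c_0=\kappa_0\log^2\kappa_0/\alpha$. This means that $n/b\ge e^{\kappa/(c_0c)}-e$. By Lemma 7.4, a sufficiently small $c$ ensures
$$e^{6\Gamma\kappa}\,n\,\mathbb E\int\iota^2\,d\mu\le\delta^3.\tag{8}$$
The left-hand side bounds the expected number of deleted points. At the cost of probability $\delta^3$, we may therefore analyze $\tilde\Psi(t)$ without deletion.

By (7) and (8), this version is within $\delta$ of its conditional mean with probability at least $1-\delta$. By Lemma 5.1, the conditional mean is at most
$$\Psi_{n'}((1+\delta)t)+\delta+\frac1{n'}\sum_{i\le n'}\Big(\sum_{j=1}^m\chi(nV_{i,j})+\mathbb 1\{|\mathcal J_i|>\kappa^{5/4}\}\Big).$$
We have $\mathbb E|\mathcal J_i|\le m/\omega\le\kappa^{9/8}$. The last average thus has expectation at most $\kappa\int\chi+\kappa^{-1/8}\le2\delta$, and it exceeds $\sqrt\delta$ with probability at most $2\sqrt\delta$. Altogether,
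$$\tilde\Psi(t)\le\alpha-\varepsilon+3\delta+\sqrt\delta\le\alpha-\varepsilon/2$$
with probability at least $1-3\delta-2\sqrt\delta\ge1-\varepsilon$. □

## 6 Discussion

Theorem 3.3 locates the room for improvement in the consistency result of [11]. Uniformly over all copulae, no method handles a larger order of $m$ than the Bernstein calibration. For $b\le n^{1-\gamma}$, a factor $\log n$ can be gained. It cannot be gained by tuning non-random degrees, and no larger factor is available even if the tests are known to form independent pairs and singletons.

The results concern the realized FWER of single-step procedures with equal local levels. They do not exclude better thresholds in parametric copula families, or when an invariance of the null hypotheses supplies the margins. The constants in Algorithm 5.2 are far too large for practical use, and we have not determined the optimal dependence on $\varepsilon$. Both points deserve further study.

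## 7 Appendix

The first lemma is a version of the moment matching construction of [9] and [21].

**Lemma 7.1.** *Let $D\in\mathbb N$, $0<2u\le\Delta\le D/(2e^2n)$ and $0<y\le\min\{1,\Delta^2/(8D^4u^2)\}$. Put $f(\theta)=\min(1,\theta/u)$. There are probability measures $\pi_\pm$ on $[0,\Delta]$ such that*
$$\int f\,d\pi_+\ge\frac12+\frac y{16},\qquad\int f\,d\pi_-\le\frac12-\frac y{16},$$
*and the corresponding mixtures of $\mathrm{Poi}(n\theta)$ have total variation distance at most $e^{-D}$.*

*Proof.* Let $p$ be a best uniform approximation of $f$ on $[0,\Delta]$ of degree at most $D$, with error $E\le1/2$. Then $|p-1/2|\le1$. Markov's inequality for polynomials, applied twice, gives $|p''|\le4D^4/\Delta^2$. The second difference of $f$ at $u$ with step $yu$ is $-y$. Hence
$$y\le4E+4y^2u^2D^4/\Delta^2\le4E+y/2,$$
and $E\ge y/8$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates the polynomials of degree at most $D$ and integrates $f$ to $E$. Twice its positive and negative parts are probability measures with equal moments up to order $D$, and their integrals of $f$ differ by $2E$. Let $z$ be the average of these integrals. Mix each measure in equal proportions with $z\delta_0+(1-z)\delta_u$. The resulting $\pi_\pm$ still have matching moments, and they integrate $f$ to $1/2\pm E/2$.

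Finally, expand $e^{-n\theta}(n\theta)^r/r!$ in powers of $\theta$ and sum over $r$. The total variation distance is at most
$$\sum_{q>D}(2n\Delta)^q/q!\le\sum_{q>D}e^{-q}\le e^{-D}.\qquad\square$$

The next lemma estimates an expectation under a larger Poisson sample than the observed one. It smooths the estimator of [6], as in [13], here by a contour integral of Carleman's type. See [14] for related uses of complex analysis.

**Lemma 7.2.** *Let $h$ be a measurable $[0,1]$-valued function of finite point configurations in a Borel set $A$, vanishing on configurations of more than $r$ points. Let $\gamma,a>0$. There is a function $\hat h$ with*
$$|\hat h|\le\exp\{2(\gamma+2)(a+r)\}$$
*such that $|\mathbb E\hat h(N)-\mathbb Eh(\Pi)|\le e^{-a}$ whenever $N$ and $\Pi$ are Poisson processes on $A$ with finite intensities $\nu$ and $\gamma\nu$. The value $\hat h(N)$ is determined by $|N|$ and the values of $h$ on the subconfigurations of $N$.*

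*Proof.* If $\gamma<2$, retain each point with probability $\gamma/2$, use the construction for $\gamma=2$, and average over the thinning. So it suffices to treat $\gamma\ge2$ and to obtain $|\hat h|\le e^\Lambda$, where $\Lambda=2\gamma(a+r)$.

For $z\in\mathbb C$, let
$$G(z)=e^{-z\nu(A)}\sum_{k\le r}\frac{z^k}{k!}\int h\,d\nu^{\otimes k},\qquad\hat G(z)=\sum_{Y\subseteq N}h(Y)z^{|Y|}(1-z)^{|N|-|Y|},$$
where points are counted with multiplicity. Then $G(\gamma)=\mathbb Eh(\Pi)$, and conditioning on $|N|$ shows that $\mathbb E\hat G(z)=G(z)$. From $0\le h\le1$ we get
$$|G(1/w)|\le(|w|/\operatorname{Re}w)^r\qquad(\operatorname{Re}w>0).\tag{9}$$
If $\operatorname{Re}w=1$ and $z=1/w$, then $|z|^2+|1-z|^2=1$, and so $|z|\le2|w|(1-|1-z|)$. The binomial theorem gives
$$|\hat G(1/w)|\le(2|w|)^r\qquad(\operatorname{Re}w=1).\tag{10}$$

With $w_0=1/\gamma\le1/2$, define
$$Q(w)=\frac1{2\pi\mathrm i}\Big(\frac{w_0}w\Big)^{r+1}\frac{e^{\Lambda(w-w_0)}}{w-w_0},\qquad\hat h(N)=\operatorname{Re}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}\hat G(1/w)Q(w)\,dw.$$
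On this line $|w-w_0|\ge|w|/2$, so (10) yields $|\hat h|\le(2w_0)^rw_0e^\Lambda\le e^\Lambda$.

Take expectations under the integral and shift the line to $\operatorname{Re}w=w_0/2$. This is permitted because, by (9), the integrand is $O(|w|^{-2})$ in the strip. The pole at $w_0$ contributes $G(\gamma)$. The remaining integral has modulus at most
$$2^re^{-\Lambda w_0/2}\,\frac1{2\pi}\int_{\mathbb R}\frac{w_0\,dy}{w_0^2/4+y^2}=2^re^{-a-r}\le e^{-a}.\qquad\square$$

**Lemma 7.3.** *For $1\le M\le M'$ and $a\ge1$, there is a polynomial $W$ of degree at most $14a\sqrt{M'/M}$ such that*
$$0\le W(x)\le1\quad\text{and}\quad1-W(x)\le200x/M\quad\text{on }[0,M'],\qquad W\le e^{-a}\quad\text{on }[M,M'].$$

*Proof.* Let $q=\lceil6\sqrt{M'/M}\rceil$ and write $x=M'\sin^2\phi$. The normalized Fejér kernel
$$R(x)=\Big(\frac{\sin q\phi}{q\sin\phi}\Big)^2=q^{-2}\sum_{j,k=0}^{q-1}\cos(2(j-k)\phi)$$
is a polynomial in $x$ of degree less than $q$. On $[0,M']$ it satisfies $0\le R\le1$ and $1-R\le2q^2\sin^2\phi\le98x/M$. On $[M,M']$ it is at most $1/36$.

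Take $p=\lceil a\rceil$ and $W(x)=\mathbb P(\mathrm{Bin}(p,R(x))\ge p/2)$. Then $1-W\le2(1-R)$ on $[0,M']$, and $W\le2^pR^{p/2}\le3^{-p}$ on $[M,M']$. □

**Proof of Lemma 5.1.** We imagine a sequence of Poisson samples which successively eliminate the sets of large measure, and we simulate each sample by Lemma 7.2. The simulation is affordable because the larger samples act on only a few surviving sets.

*Step 1: Parameters.* Let $H$ be a large constant depending on $\alpha$ and $\delta$, and let $s=\kappa\tau/\alpha\ge1$. Put
$$M_0=1,\qquad M_1=Hs^{5/4},\qquad M_{l+1}=M_l^{5/4}\ \ (l\ge1),\qquad D_l=M_l^{3/5},$$
$$k_0=\lceil\log^2M_1\rceil,\quad\gamma_0=\frac{k_0}{(1+\delta/2)\tau},\qquad k_l=0,\quad\gamma_l=\kappa M_l^{-7/8}\ \ (l\ge1).$$
Let $I$ be the first index with $M_I\ge\kappa^{5/4}$. If $\kappa_0$ is large enough in terms of $H$ and $\alpha$, then $M_I\le\kappa^{25/16}$. For $I\ge2$ this follows from minimality, and for $I=1$ from $\tau\le\log^2\kappa$.

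Let $W_l$ be given by Lemma 7.3 with $M=M_l$, $M'=M_{l+1}$ and $a=(D_l+1)\log(3M_{l+1})$. For large $H$,
$$D_l+\deg W_l\le D_{l+1}.\tag{11}$$
Indeed, the left-hand side is $O(M_1^{1/2}\log M_1)$ for $l=0$. For $l\ge1$ it is $O(M_l^{29/40}\log M_l)$, whereas $D_{l+1}=M_l^{30/40}$.

*Step 2: An ideal experiment.* Let $\Pi_0,\Pi_1,\dots$ be independent Poisson processes with intensities $\gamma_l\nu$. For $J\subseteq\mathcal J$, put
$$\sigma_l(J)=\{j\in J:\Pi_l(A_j)\le k_l\},\qquad w_l(x)=W_l(x)\mathbb 1\{x<M_l\}.$$
Define $[0,1]$-valued set functions by
$$f^\circ_0\equiv1,\qquad f^\circ_{l+1}(J)=\mathbb E\big[w_l(|\sigma_l(J)|)\,f^\circ_l(\sigma_l(J))\big].$$
With $J_I=\mathcal J$ and $J_l=\sigma_l(J_{l+1})$, and since $W_0(0)=1$,
$$f_I^\circ(\mathcal J)=\mathbb E\Big[\mathbb 1\{J_0=\emptyset\}\prod_{l=1}^{I-1}w_l(|J_l|)\Big].$$

If some $\lambda_j\le\tau$, then
$$f_I^\circ(\mathcal J)\le\mathbb P(j\notin J_0)\le\mathbb P\Big(\mathrm{Poi}\Big(\frac{k_0}{1+\delta/2}\Big)>k_0\Big)+\sum_{l\ge1}\tau\gamma_l\le\frac\delta2\tag{12}$$
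for large $H$, because $k_0\ge\log^2H$ and $\tau\gamma_l\le M_l^{-3/40}$.

If all $\lambda_j>(1+\delta)\tau$, then
$$1-f_I^\circ(\mathcal J)\le\mathbb E|J_0|+200\sum_{l=1}^{I-1}\frac{\mathbb E|J_l|}{M_l}\le\sum_j\chi(\lambda_j),\tag{13}$$
where
$$\chi(\lambda)=\mathbb 1\{\lambda>(1+\delta)\tau\}\,\mathbb P(\mathrm{Poi}(\gamma_0\lambda)\le k_0)+200\sum_{l\ge1}M_l^{-1}e^{-\gamma_l\lambda}.$$
Let $z=(1+\delta/2)/(1+\delta)$. The bounds $\mathbb P(\mathrm{Poi}(x)\le k)\le z^{-k}e^{-(1-z)x}$ and $\kappa/\gamma_0\le2M_1$ give
$$\kappa\int_0^\infty\chi\le\frac{2M_1}{1-z}\big(z^{-1}e^{1-1/z}\big)^{k_0}+200\sum_{l\ge1}M_l^{-1/8}.$$
Since $z^{-1}e^{1-1/z}<1$ and $k_0\ge\log^2M_1$, this is at most $\delta$ for large $H$.

*Step 3: The statistic.* Every function $f$ on the subsets of $\mathcal J$ has a unique expansion
$$f(J)=\sum_{Y\subseteq J}c_f(Y),\qquad c_f(Y)=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}f(Y').$$
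Its degree is the largest $|Y|$ with $c_f(Y)\ne0$. This is its degree as a multilinear polynomial in the indicator vector of $J$, so degrees are subadditive under products.

Write $\|f\|_M=\max_{|J|\le M}|f(J)|$. If $\deg f\le D$, $M\ge1$ and $|J|\le M$, then
$$|f(J)|\le\sum_{Y\subseteq J}|c_f(Y)|\le\|f\|_D\sum_{0\le k\le D}(2M)^k\le(3M)^D\|f\|_D.\tag{14}$$
Moreover,
$$\mathbb Ef(\sigma_l(J))=\sum_{Y\subseteq J}c_f(Y)q_l(Y),\qquad q_l(Y):=\mathbb P\big(\Pi_l(A_j)\le k_l\text{ for all }j\in Y\big).\tag{15}$$

The event defining $q_l(Y)$ allows at most $k_l|Y|$ points in $\bigcup_{j\in Y}A_j$. Apply Lemma 7.2 to its indicator and to the restriction of $N_l$ to this union, with
$$\gamma=2^{l+3}\gamma_l,\qquad r=k_l|Y|,\qquad a=(D_{l+1}+1)\log(3M_{l+1}).$$
Call the resulting estimator $\hat q_l(Y)$. Now define
$$\hat f_0\equiv1,\qquad\hat p_l(J)=W_l(|J|)\hat f_l(J),\qquad\hat f_{l+1}(J)=\sum_{Y\subseteq J}c_{\hat p_l}(Y)\hat q_l(Y),$$
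and set $T=1-\hat f_I(\mathcal J)$. By (11) and induction, $\hat p_l$ and $\hat f_{l+1}$ have degree at most $D_{l+1}$. The statistic $T$ uses only the memberships described in part a).

*Step 4: The bias.* Let $f_l=\mathbb E\hat f_l$ and $p_l=\mathbb E\hat p_l$. Since $\hat p_l$ depends only on $N_0,\dots,N_{l-1}$,
$$f_{l+1}(J)=\sum_{Y\subseteq J}c_{p_l}(Y)\,\mathbb E\hat q_l(Y).$$
We claim that
$$\|f_l-f_l^\circ\|_{M_l}\le e_l:=2\sum_{k=1}^lM_k^{-1}.\tag{16}$$
For large $H$, all $e_l$ are at most $\delta/2$. The claim is trivial for $l=0$.

Assume (16) for $l$. Then $\|f_l\|_{M_l}\le2$, and (14) gives $\|f_l\|_{M_{l+1}}\le2(3M_{l+1})^{D_l}$. By the choice of $W_l$, it follows that $|p_l(J)|\le1/M_{l+1}$ whenever $M_l\le|J|\le M_{l+1}$. Using (16) for the smaller sets, we obtain
$$|p_l(J)-w_l(|J|)f^\circ_l(J)|\le e_l+1/M_{l+1}\qquad(|J|\le M_{l+1}).\tag{17}$$
In particular, $\|p_l\|_{M_{l+1}}\le2$. By (14), (15) and Lemma 7.2, for $|J|\le M_{l+1}$,
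$$|f_{l+1}(J)-\mathbb Ep_l(\sigma_l(J))|\le2(3M_{l+1})^{D_{l+1}}(3M_{l+1})^{-D_{l+1}-1}\le1/M_{l+1}.$$
Together with (17), this proves (16) for $l+1$.

Since $|\mathcal J|\le M_I$, part b) follows from (12), (13) and (16).

*Step 5: The size of $T$.* Two applications of (14) give
$$\|\hat f_{l+1}\|_{M_{l+1}}\le\|\hat f_l\|_{M_l}\,(3M_{l+1})^{D_l+D_{l+1}}\max_{|Y|\le D_{l+1}}|\hat q_l(Y)|.$$
Write $\lesssim$ for an inequality up to a constant depending only on $\alpha$ and $\delta$. By Lemma 7.2,
$$\log\|\hat f_I\|_{M_I}\lesssim\sum_{l=0}^{I-1}(1+2^l\gamma_l)D_{l+1}\log^2M_{l+1}.$$
We split this sum into three parts:
$$\sum_{l=1}^{I}D_l\log^2M_l\lesssim M_I^{3/5}\log^2M_I\lesssim\kappa^{15/16}\log^2\kappa\lesssim\kappa,$$
$$\gamma_0D_1\log^2M_1\lesssim\frac\kappa s\,s^{3/4}\log^4(Hs^{5/4})\lesssim\kappa,$$
$$\sum_{l\ge1}2^l\gamma_lD_{l+1}\log^2M_{l+1}=\kappa\sum_{l\ge1}2^lM_l^{-1/8}\log^2M_{l+1}\lesssim\kappa.$$
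The last bound uses the doubly exponential growth of $M_l$. Hence $|T|\le e^{\Gamma\kappa}$ for some $\Gamma=\Gamma(\alpha,\delta)$. □

**Lemma 7.4.** *Let $n\ge2$, and let $N_*$ be a Poisson process with intensity $\omega\mu$, independent of the reserved observations. The influence in Algorithm 5.2 satisfies*
$$n\,\mathbb E\int\iota\,d\mu\le\kappa^{5/4}.$$
*Under every distribution in $\mathcal P_m(b)$ it also satisfies, with an absolute constant,*
$$n\,\mathbb E\int\iota^2\,d\mu=O(\kappa^{5/2}b/n).$$

*Proof.* Given $V_{i,j}=v$, we have $\mu(A_{i,j})=v$ and $\mathbb P(j\in\mathcal J_i)=e^{-\omega v}$. Thus
$$n\,\mathbb E\int\iota\,d\mu\le nm\int_0^1ve^{-\omega v}\,dv\le nm/\omega^2\le\kappa^{5/4}.$$

For the second bound, let $\zeta_j$ be the smallest $j$-th coordinate in $N_*$, with $\zeta_j=1$ if $N_*$ is empty. Put $Z_j=\#\{i\le n':V_{i,j}<\zeta_j\}$. Almost surely,
$$n'\iota(\mathbf v)\le\sum_jZ_j\mathbb 1\{v_j<\zeta_j\}.$$
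Given $\zeta_j$, the count $Z_j$ is $\mathrm{Bin}(n',\zeta_j)$. Also, $\omega\zeta_j$ is stochastically smaller than a standard exponential variable. Therefore
$$\mathbb E\big[Z_j^2\mathbb 1\{v_j<\zeta_j\}\big]\le\mathbb E\big[(n\zeta_j+n^2\zeta_j^2)e^{\omega(\zeta_j-v_j)/2}\big]=O(\kappa^{1/4})\,e^{-\omega v_j/2}.$$
Minkowski's inequality yields
$$\mathbb E\,\iota(\mathbf v)^2\le O(\kappa^{1/4}n^{-2})\Big(\sum_je^{-\omega v_j/4}\Big)^2.$$

Finally, $\sum_je^{-\omega V_{1,j}/4}=\int_0^\infty S(u)\frac\omega4e^{-\omega u/4}\,du$, and $\mathbb ES(u)^2\le bmu+m^2u^2$ for all $u\ge0$. By Jensen's inequality,
$$\int\Big(\sum_je^{-\omega v_j/4}\Big)^2d\mu(\mathbf v)\le\frac{4bm}\omega+\frac{32m^2}{\omega^2}\le36\,b\,\kappa^{9/4}.$$
Combining the last two displays completes the proof. □
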